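\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{bm}
\usepackage{hyperref}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

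\title[Instance-Optimal Adaptive Source Iteration]{Instance-Optimal Adaptive Source Iteration for Discrete Ordinates Boltzmann Transport on Dyadic Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear Boltzmann transport equation on a square or cube, with a fixed multigroup discrete ordinates discretisation in angle and energy. The ordinates are rational, the collision operator is coercive and piecewise constant, and the sources are piecewise polynomial. We construct a randomised adaptive source iteration which, given $\varepsilon>0$, returns a discontinuous piecewise polynomial whose total $L_2$-error, due to both the spatial mesh and the solver, is guaranteed to be at most $\varepsilon$. Its mesh has at most four times as many elements as the smallest dyadic refinement of the initial mesh on which accuracy $\varepsilon/2$ is possible. In exact arithmetic, the expected cost of the entire computation is that of one source iteration on an optimal mesh for a proportionally smaller tolerance, up to a polylogarithmic factor and constants depending on a scattering ratio. No regularity or saturation assumption is made. The method rests on exact transport sweeps in quasi-linear time, and on a marking procedure which combines lattice point generating functions with sparse Fourier techniques. We also obtain guaranteed two-sided \emph{a posteriori} bounds for the total error in the discontinuous Galerkin energy norm. Finally, we prove that the standard upwind discontinuous Galerkin method is not instance optimal in $L_2$, however its dyadic meshes are chosen.
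\end{abstract}

\maketitle

\section{Introduction}

Dose calculation in radiotherapy and the analysis of reactors and shields both require the solution of the linear Boltzmann transport equation in heterogeneous media. Deterministic codes usually replace angle and energy by finitely many ordinates and groups. The resulting system of advection equations is discretised in space, often by the upwind discontinuous Galerkin finite element method (DGFEM), and solved by source iteration or an accelerated variant; see \cite{AL} for a review and \cite{CEMP,Sch} for recent convergence results.

Houston, Hubbard and Radley \cite{HHR} analysed source iteration for the poly-energetic DGFEM of \cite{HHRSW}, together with a generalised mono-energetic iteration in which the cross-section used in the sweep is shifted. They proved mesh-independent contraction estimates and computable upper bounds for the solver error. They also proposed the next goal: an adaptive method which controls solver and discretisation errors at the same time. The most that can be asked of such a method is that it meets any given tolerance with certainty, on a mesh of nearly minimal size, and at nearly the cost of one source iteration on that mesh. Near-minimality of the mesh for each individual problem and tolerance is called \emph{instance optimality}.

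For elliptic problems, optimality theory is well developed \cite{BDD,CDD,DKS}; see \cite{FGN} for a recent space-time result. Much less is known for transport. Dahmen and Stevenson \cite{DS} derived tight error estimators for discontinuous Petrov--Galerkin methods, in a norm which includes a trace variable, and proved error reduction under adaptive refinement in one space dimension, with partial results in several. Guaranteed and efficient bounds in $L_2$ itself were obtained in \cite{EVZ} for one-dimensional advection. Two works are closest to ours. Dahmen, Gruber and Mula \cite{DGM} gave an adaptive source iteration for radiative transfer which reaches any prescribed $L_2$-accuracy in space and angle; its mesh sizes and cost are not shown to be optimal. Grohs and Obermeier \cite{GO} proved optimal complexity of an adaptive ridgelet scheme for a single advection equation on $\R^d$, without scattering or boundary conditions. We know of no earlier method for transport with scattering in two or three dimensions which is proved to be instance optimal at quasi-linear cost.

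The difficulty is that transport errors are not local. A source of diameter $h$ emits a beam which crosses of order $1/h$ cells of that size, and many weak beams may reinforce or cancel one another far from their origins. In addition, the upwind DGFEM loses half an order of convergence on general meshes \cite{JP,Pet}.

In this article we work with a fixed multigroup discrete ordinates system on $(0,1)^d$, $d=2,3$, and with quadtree or octree meshes. The ordinates are rational, the collision operator is coercive, and the data are resolved by an arbitrary initial mesh, as in a voxelised geometry. We prove the following.
\begin{enumerate}
\item There is a randomised adaptive source iteration which is instance optimal in $L_2$ and has quasi-linear expected cost in exact arithmetic (Theorem~\ref{thm:main}). The bounds for the error and for the mesh size hold for every outcome of the random choices, with absolute constants.
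\item The total error of any finite element function, for example an unconverged iterate of the upwind DGFEM, has a guaranteed two-sided bound in the energy norm of \cite{HHR}, computable in quasi-linear time (Theorem~\ref{thm:apost}).
\item For no polynomial degree and no refinement strategy is the upwind DGFEM instance optimal in $L_2$ (Theorem~\ref{thm:upwind}). Some change to the spatial scheme is therefore necessary in (1).
\end{enumerate}
Errors are measured against the solution of the discrete ordinates system, so adaptivity in angle and energy is not addressed. The cost in (1) and the effectivity in (2) deteriorate as a scattering ratio tends to one.

We keep the DGFEM spaces and change the sweep. The shift of \cite{HHR} is allowed to vary in space, so that the cross-section in the sweep becomes constant; this is the device behind delta tracking \cite{Woo}. The exact sweep is then a sum of piecewise exponential polynomials, whose projections and norms we compute by range searching \cite{Ben}. The main step is to locate the large multiwavelet coefficients of this function among exponentially many candidates. We show that Barvinok's theorem on lattice points \cite{Bar,BP} gives a short formula for their generating function, and we decode that formula by the hashing techniques of sparse Fourier algorithms \cite{GGIMS,Iwe,LWC}. Those algorithms have previously been used to select Fourier modes in spectral methods \cite{DRZ,GI}. The overall design, an iteration in function space combined with thresholding and coarsening, follows \cite{CDD,DGM}.

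Section~\ref{sec:model} introduces the model problem, and Section~\ref{sec:disc} describes the meshes and states the main theorem. In Section~\ref{sec:analysis} we analyse the iteration, the error bounds and the adaptive algorithm. Their fast implementation is the subject of Section~\ref{sec:impl}, which completes the proof of the main theorem. Section~\ref{sec:upwind} treats the upwind scheme, and Section~\ref{sec:concl} contains concluding remarks.

\section{Model Problem}\label{sec:model}

Let $d\in\{2,3\}$ and $\Omega=(0,1)^d$, and fix a polynomial degree $p\ge0$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $p$, unless stated otherwise.

We call a pair consisting of an ordinate and an energy node a \emph{channel}. Channel $j$, $1\le j\le M$, has a direction $\bmu_j\in\R^d\setminus\{0\}$, which need not be normalised. Its outflow and inflow boundaries are $\Gamma_j^\pm=\{\bx\in\partial\Omega:\pm\bmu_j\cdot\bn>0\}$, where $\bn$ is the outward unit normal. We seek $u:\Omega\to\R^M$ such that
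\begin{equation}\label{eq:lbte}
\bmu_j\cdot\nabla u_j+(\bC u)_j=f_j\ \text{ in }\Omega,\qquad u_j=g_j\ \text{ on }\Gamma_j^-,\qquad 1\le j\le M,
\end{equation}
where the collision matrix $\bC(\bx)\in\R^{M\times M}$ accounts for absorption and scattering. We make three assumptions.
\begin{itemize}
\item[(A1)] We are given $\bS=\operatorname{diag}(\sigma_1,\dots,\sigma_M)$, with $\sigma_j>0$, and a \emph{scattering ratio} $c<1$ such that, in the spectral norm,
\[
|\mathbf{I}-\bS^{-1/2}\bC(\bx)\bS^{-1/2}|\le c\quad\text{for almost all }\bx\in\Omega.
\]
We write $\chi=1/(1-c)$.
\item[(A2)] The $\sigma_j$ and the components of the $\bmu_j$ are rational, with numerators and denominators bounded in modulus by $2^b$, where $b\ge2$.
\item[(A3)] There is a partition $\T_0$ of $\Omega$ into finitely many dyadic cubes, on each of which $\bC$ is constant and $f$ is a polynomial of total degree at most $p$. Likewise, $g_j$ is such a polynomial on each face of $\T_0$ in $\Gamma_j^-$.
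\end{itemize}

\begin{remark}\label{rem:coercive}
Assumption (A1) follows from the discrete form of the coercivity condition in \cite{HHR}. Let $w_j>0$ be quadrature weights, $\alpha_j(\bx)$ the absorption cross-sections, and $\theta_{ji}(\bx)\ge0$ the kernel for scattering from channel $i$ to channel $j$. If $u_j$ is $\sqrt{w_j}$ times the angular flux, then
\[
\bC_{ji}=(\alpha_j+\beta_j)\delta_{ji}-\sqrt{w_jw_i}\,\theta_{ji},\qquad \beta_i=\sum_jw_j\theta_{ji}.
\]
Set $\gamma_j=\sum_iw_i\theta_{ji}$ and $\overline\alpha_j=\alpha_j+\frac12(\beta_j-\gamma_j)$. Since $2\sqrt{w_jw_i}\,z_iz_j\le w_jz_i^2+w_iz_j^2$, we have $z\cdot\bC z\ge\sum_j\overline\alpha_jz_j^2$. If $\overline\alpha_j\ge\alpha_0>0$ and $\sigma\ge\sup|\bC|^2/\alpha_0$, then
\[
|\mathbf{I}-\bC/\sigma|^2\le1-2\alpha_0/\sigma+|\bC|^2/\sigma^2\le1-\alpha_0/\sigma,
\]
so (A1) holds with $\bS=\sigma\mathbf{I}$. Better choices are often available. In a homogeneous medium, taking $\sigma_j=\alpha_j+\beta_j$ and applying the Cauchy--Schwarz inequality bounds the norm in (A1) by $(\max_j\beta_j/\sigma_j)^{1/2}(\max_j\gamma_j/\sigma_j)^{1/2}$, which is the poly-energetic scattering ratio of \cite{HHR}. Assumption (A2) holds for any floating-point input.
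\end{remark}

We employ the norm and seminorms
\[
\|v\|^2=\sum_{j=1}^M\sigma_j\|v_j\|_{L_2(\Omega)}^2,\qquad |v|_\pm^2=\sum_{j=1}^M\int_{\Gamma_j^\pm}|\bmu_j\cdot\bn|\,v_j^2\dd s,
\]
and we let $B$ be a given upper bound for $\|\bS^{-1}f\|+(\sum_j\sigma_j\sup|g_j|^2)^{1/2}$.

\section{Discretisation}\label{sec:disc}

\subsection{Spatial meshes}

A \emph{cube} of \emph{level} $\ell\ge0$ is a set $\kappa=2^{-\ell}(\bk+[0,1]^d)$ with $\bk\in\{0,\dots,2^\ell-1\}^d$. It has $2^d$ children of level $\ell+1$. A \emph{mesh} $\T$ is a finite set of cubes with disjoint interiors which cover $\overline\Omega$, and its \emph{depth} is the largest level of its elements. No grading condition is imposed. We write $L_0$ for the depth of $\T_0$.

Let $I(\T)$ be the set of cubes which strictly contain an element of $\T$. Then $\#\T=1+(2^d-1)\#I(\T)$, and every finite set of cubes which is closed under taking ancestors is of the form $I(\T)$. We call $\T$ \emph{admissible} if $I(\T)\supseteq I(\T_0)$. The finite element space is
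\[
V(\T)=\{v\in L_2(\Omega)^M:\ v|_\kappa\in\mathbb{P}_p(\kappa)^M\text{ for all }\kappa\in\T\},
\]
and $\Pi_\T$ is the orthogonal projection onto it.

Let $\Pi_\kappa$ be the orthogonal projection onto $\mathbb{P}_p(\kappa)^M$, extended by zero, and set $D_\kappa=\sum_{\kappa'}\Pi_{\kappa'}-\Pi_\kappa$, where the sum is over the children of $\kappa$. The operators $\Pi_{\overline\Omega}$ and $D_\kappa$ project onto mutually orthogonal spaces, namely the multiwavelet spaces of \cite{Alp}, and
\begin{equation}\label{eq:multi}
\Pi_\T=\Pi_{\overline\Omega}+\sum_{\kappa\in I(\T)}D_\kappa.
\end{equation}

\subsection{Optimal meshes and computational cost}

The benchmark for an adaptive method is
\[
\cN(\varepsilon)=\min\{\#\T:\ \T\text{ is admissible and }\|u-\Pi_\T u\|\le\varepsilon\}.
\]
Even with full knowledge of $u$, accuracy $\varepsilon$ cannot be attained on a smaller admissible mesh.

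An \emph{operation} is an exact arithmetic operation, comparison, square root, logarithm or complex exponential, or the drawing of a uniformly distributed random number. The integers which occur have bit length polynomial in the quantity $\Lambda$ below. Let $M_S\ge M$ bound the cost of multiplying a vector by $\bC(\bx)$. Thus $M_S$ is of order $M^2$ for a general kernel, and of order $M$ for a kernel of bounded rank. One conventional source iteration on $\T$ costs of order $M_S\#\T$ operations.

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)} and let $\varepsilon>0$. Algorithm~\ref{alg}, implemented as in Section~\ref{sec:impl}, stops with probability one. Whatever its random choices, it returns an admissible mesh $\T$ and $v\in V(\T)$ such that
\begin{equation}\label{eq:main}
\|u-v\|\le\varepsilon,\qquad \#\T\le4\,\cN(\varepsilon/2).
\end{equation}
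The expected total number of operations is at most $\chi^4M_SN_*\Lambda^C$, where
\[
N_*=\cN\Big(\frac{\varepsilon}{100\chi^2}\Big),\qquad \Lambda=b+L_0+\log\big(\chi N_*(1+B/\varepsilon)\big).
\]
\end{theorem}

In particular, if a given problem has $\cN(\varepsilon)\lesssim\varepsilon^{-1/s}$ as $\varepsilon\to0$, then the expected cost is $\lesssim\varepsilon^{-1/s}|\log\varepsilon|^C$. The algorithm does not need to know $s$.

\section{Analysis of the Iterative Solver}\label{sec:analysis}

\subsection{Generalised source iteration with exact sweeps}

Given $v\in L_2(\Omega)^M$, set $q=f+(\bS-\bC)v$ and let $y=\Phi(v)$ solve
\[
\bmu_j\cdot\nabla y_j+\sigma_jy_j=q_j\ \text{ in }\Omega,\qquad y_j=g_j\ \text{ on }\Gamma_j^-.
\]
Writing $\tau=\sup\{t>0:\bx-t\bmu_j\in\Omega\}$, we have
\begin{equation}\label{eq:char}
y_j(\bx)=e^{-\sigma_j\tau}g_j(\bx-\tau\bmu_j)+\int_0^\tau e^{-\sigma_jt}q_j(\bx-t\bmu_j)\dd t.
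\end{equation}
We call $\Phi(v)-v$ the \emph{residual} of $v$, and define
\[
\eta(v)=\|\Phi(v)-v\|.
\]

\begin{lemma}\label{lem:contr}
For all $v,v'\in L_2(\Omega)^M$,
\[
\|\Phi(v)-\Phi(v')\|\le c\|v-v'\|,\qquad |\Phi(v)-\Phi(v')|_+\le\|v-v'\|.
\]
Moreover, $\|\Phi(0)\|\le B$. Problem \eqref{eq:lbte} has a unique solution $u\in L_2(\Omega)^M$, with $\|u\|\le\chi B$, and
\begin{equation}\label{eq:twosided}
\tfrac12\eta(v)\le\|u-v\|\le\chi\,\eta(v).
\end{equation}
\end{lemma}

\begin{proof}
The difference $z=\Phi(v)-\Phi(v')$ has zero inflow data. Testing its equation with $z$ and using (A1) gives
\[
\|z\|^2+\tfrac12|z|_+^2=\int_\Omega(\bS-\bC)(v-v')\cdot z\dd\bx\le c\|v-v'\|\,\|z\|,
\]
which implies the first two bounds. For $v=0$, the same identity bounds the norm of the integral term in \eqref{eq:char} by $\|\bS^{-1}f\|$, while the boundary term is at most $\sup|g_j|$ pointwise. Hence $\|\Phi(0)\|\le B$. The solutions of \eqref{eq:lbte} are the fixed points of the contraction $\Phi$. Finally, \eqref{eq:twosided} follows from $u-v=(\Phi(u)-\Phi(v))+(\Phi(v)-v)$, and the case $v=0$ gives $\|u\|\le\chi B$.
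\end{proof}

\begin{remark}
On a fixed mesh, the iteration $v^{(n+1)}=\Pi_\T\Phi(v^{(n)})$ converges with factor $c$ to some $u_\T\in V(\T)$. By orthogonality, $\|u-u_\T\|^2\le\|u-\Pi_\T u\|^2+c^2\|u-u_\T\|^2$. Hence the error of $u_\T$ is at most $(1-c^2)^{-1/2}$ times the best approximation error.
\end{remark}

\subsection{\emph{A posteriori} estimation of the total error}

Let $\overline\alpha_j(\bx)$ be weights, such as those of Remark~\ref{rem:coercive}, with $0<a_0\le\overline\alpha_j/\sigma_j\le a_1$. For $v\in V(\T)$, set
\[
J(v)^2=|g-v|_-^2+\sum_{j=1}^M\sum_F\int_F|\bmu_j\cdot\bn|\,\lfloor v_j\rfloor^2\dd s,
\]
where $F$ runs over the interfaces between elements and $\lfloor\cdot\rfloor$ is the jump. Since $u_j$ has no jump across faces with $\bmu_j\cdot\bn\ne0$, the DGFEM-energy norm of \cite{HHR,HHRSW} takes the form
\[
|||u-v|||_{DG}^2=\sum_{j=1}^M\|\overline\alpha_j^{1/2}(u_j-v_j)\|_{L_2(\Omega)}^2+\tfrac12J(v)^2+\tfrac12|u-v|_+^2.
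\]

\begin{theorem}\label{thm:apost}
Assume \textup{(A1)--(A3)}. Let $\T$ be admissible, let $v\in V(\T)$ be arbitrary, and define
\[
\mathcal{E}(v)^2=a_1\chi^2\eta(v)^2+\tfrac12J(v)^2+\tfrac12\big(|\Phi(v)-v|_++\chi\eta(v)\big)^2.
\]
Then
\[
|||u-v|||_{DG}\le\mathcal{E}(v)\le\Big(1+\chi\sqrt{(4a_1+5)/a_0}\Big)\,|||u-v|||_{DG}.
\]
Both $\eta(v)$ and $\mathcal{E}(v)$ can be computed deterministically in $O(M_S\#\T\log^C(2+\#\T))$ operations.
\end{theorem}

\begin{proof}
Let $e=u-v$. By Lemma~\ref{lem:contr}, the numbers $|e|_+$ and $|\Phi(v)-v|_+$ differ by at most $\|e\|$. Together with $\|e\|\le\chi\eta(v)$, this proves the first inequality. Together with $\eta(v)\le2\|e\|$, it gives $|\Phi(v)-v|_++\chi\eta(v)\le|e|_++3\chi\|e\|$. By the triangle inequality in $\R^3$,
\[
\mathcal{E}(v)\le\big(\tfrac12J(v)^2+\tfrac12|e|_+^2\big)^{1/2}+\chi\big(4a_1+\tfrac92\big)^{1/2}\|e\|.
\]
The second inequality follows, since $a_0\|e\|^2\le|||e|||_{DG}^2$.

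Each interface is a full face of the smaller adjacent element, so there are at most $2d\,\#\T$ interfaces. They are found in one pass down the tree, and hence $J(v)$ costs $O(M\#\T)$ operations. The remaining terms are computed in Proposition~\ref{prop:sweep} below.
\end{proof}

\begin{remark}
Multiplying all cross-sections and $\bS$ by a common factor changes none of $\chi$, $a_0$ and $a_1$. The effectivity bound is therefore independent of the optical thickness, as well as of the mesh and the polynomial degree. By comparison, the solver error estimates of \cite{HHR} were observed there to lose effectivity for thin domains.
\end{remark}

\subsection{Adaptive source iteration}

For positive integers $m$ and $L$, define the set of marked cubes
\[
\cM(v,m,L)=\big\{\kappa\text{ of level less than }L:\ \|D_\kappa(\Phi(v)-v)\|>\eta(v)/\sqrt m\big\}.
\]
By orthogonality, it has fewer than $m$ members. These cubes may be much smaller than the elements of the current mesh. In Proposition~\ref{prop:mark} we construct a randomised routine $\mathrm{MARK}(v,m,L,\varrho)$ which always returns a subset of $\cM(v,m,L)$. It returns the whole set, in which case we say that it \emph{succeeds}, with probability at least $1-\varrho$.

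We first show that only logarithmically many levels need be searched.

\begin{lemma}\label{lem:depth}
There is a constant $C_0=C_0(d,p)$ with the following property. If $\T$ is admissible with depth at most $L$, and $v\in V(\T)$ satisfies $\|v\|\le\chi B$, then every cube $\kappa$ of level at least $L$ satisfies
\[
\|D_\kappa\Phi(v)\|\le C_02^b\chi B\,2^{-L/2}.
\]
\end{lemma}

\begin{proof}
By (A1) and (A3), $q\in V(\T)$ and $\|\bS^{-1}q\|\le B+c\chi B=\chi B$. On an element $\kappa'$ of side $h\ge2^{-L}$ we have $q_j^2\le Ch^{-d}\|q_j\|_{L_2(\kappa')}^2$, and a characteristic spends time at most $\sqrt d\,h/|\bmu_j|$ in $\kappa'$. Therefore
\[
\int_0^\tau q_j(\bx-t\bmu_j)^2\dd t\le C2^{(d-1)L}|\bmu_j|^{-1}\|q_j\|_{L_2(\Omega)}^2.
\]
By \eqref{eq:char} and the Cauchy--Schwarz inequality, $\sigma_jy_j(\bx)^2$ is at most $2\sigma_j\sup|g_j|^2$ plus this integral. Since $\sigma_j/|\bmu_j|\le4^b$, we obtain
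\[
\sum_j\sigma_jy_j(\bx)^2\le C4^b2^{(d-1)L}\chi^2B^2
\]
almost everywhere. It remains to integrate over $\kappa$, whose volume is at most $2^{-dL}$.
\end{proof}

\begin{algo}\label{alg}
Given $\varepsilon>0$, set $\delta=\varepsilon/(100\chi^2)$, $K=\lceil2\chi\log(2+\chi B/\delta)\rceil$ and $N=\#\T_0$.
\begin{enumerate}
\item Set $m=\lceil16\chi^2N\rceil$. Let $L$ be the least integer such that $L\ge\max\{L_0,1\}$ and $C_02^b\chi B\,2^{-L/2}\le\delta/\sqrt N$. Set $\T^{(0)}=\T_0$ and $v^{(0)}=0$.
\item For $n=0,\dots,K-1$, call $\mathrm{MARK}(v^{(n)},m,L,1/(4K))$. Form $I(\T^{(n+1)})$ by adding the returned cubes and their ancestors to $I(\T^{(n)})$, and set
\[
v^{(n+1)}=\Pi_{\T^{(n+1)}}\Phi(v^{(n)}).
\]
\item Write $\hat v=v^{(K)}$ and $\hat\T=\T^{(K)}$. If $\chi\eta(\hat v)>\varepsilon/10$, double $N$ and return to step (1).
\item For each $k\in\{1,2,4,\dots\}$ with $k<2\#\hat\T$, find an admissible mesh minimising
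\begin{equation}\label{eq:penalty}
\|\hat v-\Pi_\T\hat v\|^2+0.45\,\varepsilon^2\,\#\T/k.
\end{equation}
Among those minimisers for which $\|\hat v-\Pi_\T\hat v\|\le0.9\,\varepsilon$, return a smallest one, together with $v=\Pi_\T\hat v$.
\end{enumerate}
\end{algo}

We call one pass through steps (1)--(3) a \emph{stage}.

\begin{lemma}\label{lem:stage}
If $N\ge N_*=\cN(\delta)$ and all $K$ calls of $\mathrm{MARK}$ in a stage succeed, then the algorithm proceeds to step \textup{(4)}.
\end{lemma}

\begin{proof}
All meshes in the stage have depth at most $L$. Since $\|v^{(n+1)}\|\le c\|v^{(n)}\|+B$, all iterates satisfy $\|v^{(n)}\|\le\chi B$. Thus Lemma~\ref{lem:depth} applies to them.

Let $\T^*$ be admissible with $\#\T^*\le N$ and $\|u-\Pi_{\T^*}u\|\le\delta$. Fix $n$ and write $y=\Phi(v^{(n)})$ and $e_n=\|u-v^{(n)}\|$. The set $\mathcal{K}=I(\T^*)\setminus I(\T^{(n+1)})$ has at most $N$ members. Let $\Pi^\cup$ be the projection associated with the coarsest common refinement of $\T^*$ and $\T^{(n+1)}$. By \eqref{eq:multi},
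\begin{equation}\label{eq:split}
u-v^{(n+1)}=(u-\Pi^\cup u)+\Pi^\cup(u-y)+\sum_{\kappa\in\mathcal{K}}D_\kappa y.
\end{equation}
The first two terms have norms at most $\delta$ and $ce_n$, respectively.

Let $\kappa\in\mathcal{K}$. If its level is at least $L$, then $\|D_\kappa y\|\le\delta/\sqrt N$ by Lemma~\ref{lem:depth}. Otherwise, we use that $\kappa$ was not marked and that $D_\kappa v^{(n)}=0$, since $\kappa\notin I(\T^{(n)})$. This gives $\|D_\kappa y\|\le\eta(v^{(n)})/\sqrt m\le2e_n/\sqrt m$. By orthogonality, the last term of \eqref{eq:split} has norm at most
\[
\delta+2e_n\sqrt{N/m}\le\delta+e_n/(2\chi).
\]
As $c=1-1/\chi$, we deduce that $e_{n+1}\le(1-\frac1{2\chi})e_n+2\delta$. Hence
\[
e_K\le e^{-K/(2\chi)}\chi B+4\chi\delta\le5\chi\delta=\frac{\varepsilon}{20\chi},
\]
and \eqref{eq:twosided} gives $\chi\eta(\hat v)\le\varepsilon/10$.
\end{proof}

Step (4) is the penalised tree pruning of \cite{BFOS}; a similar doubling of the penalty parameter is used in \cite{FGN}.

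\begin{lemma}\label{lem:coarsen}
Whenever step \textup{(4)} is reached, it returns a pair satisfying \eqref{eq:main}, using $O(M\#\hat\T\log(2+\#\hat\T))$ operations.
\end{lemma}

\begin{proof}
The test in step (3) and \eqref{eq:twosided} give $\|u-\hat v\|\le\varepsilon/10$. Hence any returned $v$ satisfies $\|u-v\|\le\varepsilon$. It also follows that $N'=\cN(\varepsilon/2)\le\#\hat\T$, so one of the values $k$ satisfies $N'\le k<2N'$.

A mesh attaining $\cN(\varepsilon/2)$ approximates $\hat v$ to within $0.6\,\varepsilon$. For this $k$, the minimum of \eqref{eq:penalty} is therefore at most $(0.36+0.45)\varepsilon^2=(0.9\,\varepsilon)^2$. The minimiser thus meets the error criterion in step (4), and it has at most $1.8k<4N'$ elements.

Since $\|\hat v-\Pi_\T\hat v\|^2=\sum_{\kappa\in I(\hat\T)\setminus I(\T)}\|D_\kappa\hat v\|^2$, a minimiser satisfies $I(\T)\subseteq I(\hat\T)$. It is found in one pass up the tree, by comparing the cost of keeping each cube of $I(\hat\T)\setminus I(\T_0)$ as an element with the sum of the optimal costs of its children.
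\end{proof}

\section{Implementation}\label{sec:impl}

Throughout this section, $\T$ is admissible, $v\in V(\T)$ and $r=\Phi(v)-v$. The shadows cast by the elements may cut $\Omega$ into far more than $\#\T$ regions, so we never form $r$ as a piecewise defined function. Instead, we keep it as a sum of contributions from individual elements.

\subsection{Representation of the residual}

We call a function of $O(1)$ real variables $\bz$ \emph{elementary} if it is given as a sum of $O(1)$ terms
\begin{equation}\label{eq:term}
a\,\mathbf{1}_\cP(\bz)\,\bz^\nu e^{\lambda\cdot\bz}.
\end{equation}
Here $a\in\R$, $\nu$ is a multi-index of order $O(1)$, and $\cP$ is defined by $O(1)$ strict or weak affine inequalities. The vector $\lambda$ and the coefficients of the inequalities are rational, of bit length $O(b)$.

Sums and products of elementary functions are elementary, as are their compositions with rational affine maps of bit length $O(b)$. We apply these constructions, and the next one, only $O(1)$ times in succession, so that all implied constants continue to depend only on $d$ and $p$.

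\begin{lemma}\label{lem:integrate}
Let $Y(t,\bz)$ be elementary, and suppose that the inequalities in each of its terms include a lower and an upper bound for the scalar variable $t$. Then $\int_\R Y(t,\bz)\dd t$ is elementary, and its terms can be found in $O(1)$ operations.
\end{lemma}

\begin{proof}
Consider one term. Each inequality is either independent of $t$, or bounds $t$ from below or above by an affine function of $\bz$. Retain the inequalities of the first kind. Split into cases according to the first index at which the largest lower bound $t_-(\bz)$ is attained, and the first index at which the smallest upper bound $t_+(\bz)$ is attained. Impose also $t_-<t_+$. This gives $O(1)$ disjoint cases, each defined by affine inequalities in $\bz$. Since $t^ke^{\lambda t}$ has a primitive equal to a polynomial times $e^{\lambda t}$, evaluation at $t_\pm(\bz)$ gives terms of the form \eqref{eq:term}.
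\end{proof}

Let $\bz(\kappa)\in\R^{d+1}$ consist of the lower corner and the side length of the closed cube $\kappa$. Then $\mathbf{1}_\kappa(\bx)$ is an elementary function of $(\bx,\bz(\kappa))$.

\begin{lemma}\label{lem:repr}
For each channel $j$ there are $O(1)$ elementary functions $Y_{j,s}$, independent of $\T$ and $v$, such that
\begin{equation}\label{eq:repr}
r_j(\bx)=\sum_{\kappa\in\T}\sum_sa_{j,s,\kappa}\,Y_{j,s}(\bx,\bz(\kappa))
\end{equation}
almost everywhere in $\Omega$ and almost everywhere on $\Gamma_j^+$. All the coefficients $a_{j,s,\kappa}$ can be computed in $O(M_S\#\T)$ operations. The same holds for $\Phi(v)$ in place of $r$.
\end{lemma}

\begin{proof}
Expand $v_j$ and $q_j$ on each element, and $g_j$ on each inflow face of an element, in the monomials $\bx^\nu$, $|\nu|\le p$. This has the stated cost. By \eqref{eq:char} and the convexity of $\Omega$, the corresponding contributions to $r_j$ are multiples of
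\[
\mathbf{1}_\kappa(\bx)\bx^\nu,\qquad \int_0^\infty X(t,\bx)\dd t,\qquad X(t_F(\bx),\bx),
\]
respectively, where
\[
X(t,\bx)=e^{-\sigma_jt}\,\mathbf{1}_\kappa(\bx-t\bmu_j)\,(\bx-t\bmu_j)^\nu.
\]
Here $F$ is one of the at most $d$ inflow faces of $\Omega$, and $t_F$ is the affine function for which $\bx-t_F(\bx)\bmu_j$ lies in the hyperplane of $F$. All three functions are elementary in $(\bx,\bz(\kappa))$. For the second this follows from Lemma~\ref{lem:integrate}, as $\bmu_j\ne0$. The overlaps of closed cubes affect only a null subset of $\Omega$ and, since $\bmu_j$ is transversal to $\Gamma_j^+$, only a null subset of $\Gamma_j^+$.
\end{proof}

\subsection{Exact sweeps in quasi-linear time}

We use a standard result on range searching \cite{Ben}. Given $n\ge2$ weighted points and $n$ query points in $\R^k$, with $k$ fixed, one can compute, for every query, the total weight of the points which it dominates coordinatewise, in $O(n\log^kn)$ operations altogether. The comparison in each coordinate may be strict or weak.

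\begin{proposition}\label{prop:sweep}
Let a list of $n'$ cubes $\kappa'$ be given, and set $n=2+n'+\#\T$. Then $\|r\|$, $|r|_+$, and all the projections $\Pi_{\kappa'}\Phi(v)$ and $D_{\kappa'}r$ can be computed in $O(M_Sn\log^Cn)$ operations.
\end{proposition}

\begin{proof}
Let $Y(\bz',\bz)$ be elementary. We claim that the sums
\begin{equation}\label{eq:pairs}
\sum_{\kappa\in\T}a_\kappa Y(\bz',\bz(\kappa))
\end{equation}
can be evaluated for $O(n)$ given points $\bz'$ in $O(n\log^Cn)$ operations. Indeed, in each term \eqref{eq:term} the monomial and the exponential factorise into a function of $\bz'$ times a function of $\bz$. Each inequality compares an affine function of $\bz$ with an affine function of $\bz'$. Taking the values of these affine functions as coordinates gives a range searching problem in dimension $O(1)$, which proves the claim.

By Lemma~\ref{lem:integrate}, the integrals
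\[
\int_{\kappa'}\bx^\nu Y_{j,s}(\bx,\bz(\kappa))\dd\bx,\qquad \int_\Omega Y_{j,s'}(\bx,\bz(\kappa'))\,Y_{j,s}(\bx,\bz(\kappa))\dd\bx
\]
are elementary functions of $(\bz(\kappa'),\bz(\kappa))$. So is the second integral when $\Omega$ is replaced by one of its faces. By \eqref{eq:repr}, the moments of $r_j$ and $\Phi(v)_j$ over the listed cubes and their children are therefore obtained from $O(1)$ sums of the form \eqref{eq:pairs}. These moments determine the projections. To obtain the norms, evaluate \eqref{eq:pairs} for the second kind of integral at every $\kappa'\in\T$, multiply by $a_{j,s',\kappa'}$, and sum.
\end{proof}

\subsection{Generating functions}

Proposition~\ref{prop:sweep} tests whether given cubes are marked, but we cannot afford to test all $2^{d\ell}$ cubes of level $\ell$. To find candidates, we use the following result; see \cite{Bar} and \cite[Theorem~4.4]{BP}. We write $\zeta^\bk=\zeta_1^{k_1}\cdots\zeta_d^{k_d}$.

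\begin{theorem}[Barvinok]\label{thm:barvinok}
Fix $d$. Let $\cP=\{\bx\in\R^d:\mathbf{A}\bx\le\mathbf{y}\}$ be a bounded polyhedron with non-empty interior, where $\mathbf{A}$ is integral and $\mathbf{y}$ is rational. In time polynomial in the bit length of $(\mathbf{A},\mathbf{y})$, one can compute an identity of rational functions
\[
\sum_{\bk\in\cP\cap\Z^d}\zeta^\bk=\sum_i\frac{\pm\,\zeta^{\mathbf{m}_i}}{(1-\zeta^{\mathbf{e}_{i1}})\cdots(1-\zeta^{\mathbf{e}_{id}})},\qquad \mathbf{m}_i\in\Z^d,\quad \mathbf{e}_{il}\in\Z^d\setminus\{0\}.
\]
The denominators depend only on $\mathbf{A}$ and on the sets of inequalities which are active at the vertices of $\cP$.
\end{theorem}

The last statement, which is essential below, holds because the denominators are obtained by decomposing the cones of feasible directions at the vertices.

Fix a level $\ell<L$. Let $\psi_1,\dots,\psi_R$, where $R=O(1)$, be an orthonormal basis of the scalar multiwavelet space on the unit cube, extended by zero. For $\bk\in\{0,\dots,2^\ell-1\}^d$, define
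\[
\mathbf{a}(\bk)=\Big(\sqrt{\sigma_j}\,2^{\ell d/2}\int_\Omega r_j(\bx)\,\psi_i(2^\ell\bx-\bk)\dd\bx\Big)_{j,i}\in\R^{MR},\qquad G(\zeta)=\sum_\bk\mathbf{a}(\bk)\,\zeta^\bk.
\]
If $\kappa$ is the cube of level $\ell$ with index $\bk$, then $|\mathbf{a}(\bk)|=\|D_\kappa r\|$. In particular, $\sum_\bk|\mathbf{a}(\bk)|^2\le\eta(v)^2$.

\begin{lemma}\label{lem:gen}
Let $\T$ have depth at most $L$, and let the coefficients in \eqref{eq:repr} be given. There is a number $S\le(b+L)^C$ such that each component of $G$ can be written, using $\#\T\,(b+L)^C$ operations, in the form
\begin{equation}\label{eq:gen}
\sum_{s=1}^{S}\rho_s(\zeta)\,Q_s(\zeta).
\end{equation}
Here each $Q_s$ is a Laurent polynomial with at most $\#\T\,(b+L)^C$ terms. Each $\rho_s$ is the quotient of a Laurent polynomial with $O(1)$ terms by a product of $O(1)$ factors $1-\omega\zeta^{\mathbf{e}}$, with $\omega>0$ and $\mathbf{e}\in\Z^d\setminus\{0\}$. All exponents have bit length at most $(b+L)^C$.
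\end{lemma}

\begin{proof}
Each child $\kappa'$ of the cube with index $\bk$ has $\bz(\kappa')=2^{-\ell}(\bk+\frac12\mathbf{o},\frac12)$ for some $\mathbf{o}\in\{0,1\}^d$. On this child, $\psi_i(2^\ell\bx-\bk)$ is a polynomial in $(\bx,\bk)$. Insert \eqref{eq:repr} and the elementary moment functions from the proof of Proposition~\ref{prop:sweep}. The chosen component of $\mathbf{a}(\bk)$ becomes a sum of $O(\#\T)$ terms
\begin{equation}\label{eq:latticeterm}
a\,\mathbf{1}_\cP(\bk)\,\bk^\nu e^{\lambda\cdot\bk}.
\end{equation}
The source element $\kappa\in\T$ enters only through $a$ and through the right-hand sides of the inequalities defining $\cP$, which have bit length $O(b+L)$. There are only $O(1)$ possibilities for $\nu$, for $\lambda$, and for the matrix of these inequalities.

Append the conditions $0\le k_i\le2^\ell-1$. An inequality which does not involve $\bk$ is either dropped or eliminates the term. Scale each of the others to have an integral normal vector $\mathbf{A}_i$, and replace it by the inequality $\mathbf{A}_i\cdot\bk\le y_i$, with $y_i\in\Z+\frac12$, which has the same integer solutions. Every lattice point of the new polytope is an interior point. We may therefore discard the polytopes with empty interior and apply Theorem~\ref{thm:barvinok} to the rest.

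There are $O(1)$ matrices, each with $O(1)$ rows, and hence $O(1)$ possible collections of active sets. Consequently, at most $(b+L)^C$ distinct denominators occur among all the polytopes together.

To obtain the generating function of \eqref{eq:latticeterm}, replace $\zeta_i$ by $e^{\lambda_i}\zeta_i$, apply $\prod_i(\zeta_i\partial/\partial\zeta_i)^{\nu_i}$, and multiply by $a$. By the Leibniz rule, each fraction becomes a combination of $O(1)$ terms $\zeta^{\mathbf{m}}\rho(\zeta)$. Here $\rho$ has the stated form, and is determined by the denominator, by $\lambda$, and by a multi-index $\nu'\le\nu$. Collecting the terms with the same $\rho$ gives \eqref{eq:gen}.
\end{proof}

\subsection{Marking}

We now recover the large coefficients of $G$ from its values along random arithmetic progressions on the torus. Reduction modulo a prime and bitwise recovery from phase shifts are standard devices in sparse Fourier algorithms \cite{GGIMS,Iwe,LWC}. We give the argument in full, since it must be compatible with \eqref{eq:gen}.

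\begin{proposition}\label{prop:mark}
Let $\T$ have depth at most $L$, and let $0<\varrho\le\frac12$. There is a randomised routine $\mathrm{MARK}(v,m,L,\varrho)$ which returns a subset of $\cM(v,m,L)$, and returns the whole set with probability at least $1-\varrho$. It uses at most
\[
M_S(\#\T+m)\big(b+L+\log(m/\varrho)\big)^C
\]
operations.
\end{proposition}

\begin{proof}
Fix $\ell<L$. Set $D=dL$ and $\bh=(1,2^\ell,\dots,2^{(d-1)\ell})$, so that $\bk\mapsto\bh\cdot\bk$ maps the indices of level $\ell$ injectively into $\{0,\dots,2^D-1\}$. We describe one \emph{trial}. Draw $\vartheta$ uniformly from $[0,1)^d$ and, independently, draw $P$ uniformly from the first $32mD(D+1)$ primes. By Chebyshev's estimate, $P=O(mL^2\log(2mL))$, and these primes can be listed by a sieve.

\emph{Step 1: sampling.} For each $s=0,\dots,D$, evaluate $G$ at the points
\[
\zeta=\exp\big(2\pi\im\,(\vartheta+(2^{-s}+t/P)\bh)\big),\qquad t=0,\dots,P-1,
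\]
where the exponential acts componentwise. Each of these points is uniformly distributed on the torus, so with probability one no denominator in \eqref{eq:gen} vanishes. Otherwise, we abandon the trial.

To evaluate a Laurent polynomial at these $P$ points, multiply the coefficient of each $\zeta^{\mathbf{m}}$ by $\exp(2\pi\im\,\mathbf{m}\cdot(\vartheta+2^{-s}\bh))$, add the coefficients with equal values of $\mathbf{m}\cdot\bh\bmod P$, and apply one fast Fourier transform of length $P$. The rational factors in \eqref{eq:gen} are evaluated directly. By Lemma~\ref{lem:gen}, all the samples cost $M(\#\T+P\log P)(b+L)^C$ operations. An inverse transform in $t$ then gives the vectors
\[
Z_s(n)=\sum_{\bk:\ \bh\cdot\bk\equiv n\ (\mathrm{mod}\ P)}\mathbf{a}(\bk)\exp\big(2\pi\im\,(\vartheta+2^{-s}\bh)\cdot\bk\big),\qquad 0\le n<P.
\]

\emph{Step 2: isolation.} Let $\bk$ be the index of a marked cube, so that $|\mathbf{a}(\bk)|^2>\eta(v)^2/m$. Write $\iota=\bh\cdot\bk$ and $n=\iota\bmod P$. Let $\xi_s$ be the sum of the terms of $Z_s(n)$ with index $\bk'\ne\bk$. The characters $\exp(2\pi\im\,\vartheta\cdot\bk')$ are orthonormal, and a non-zero integer of modulus less than $2^D$ has at most $D$ prime divisors. Hence
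\[
\mathbb{E}|\xi_s|^2=\sum_{\bk'\ne\bk}|\mathbf{a}(\bk')|^2\,\Pr\big(P\text{ divides }\bh\cdot(\bk'-\bk)\big)\le\frac{\eta(v)^2}{32m(D+1)}\le\frac{|\mathbf{a}(\bk)|^2}{32(D+1)}.
\]
By Markov's inequality and a union bound, with probability at least $\frac12$ we have $|\xi_s|\le\frac14|\mathbf{a}(\bk)|$ for all $0\le s\le D$. In that event,
\begin{equation}\label{eq:phase}
\bigg|\frac{Z_s(n)\cdot\overline{Z_0(n)}}{|\mathbf{a}(\bk)|^2}-\exp(2\pi\im\,2^{-s}\iota)\bigg|\le\frac14+\frac14+\frac1{16}<1,\qquad 1\le s\le D.
\end{equation}

\emph{Step 3: decoding.} Suppose that $\iota'=\iota\bmod2^{s-1}$ is known. The number $\exp(2\pi\im\,2^{-s}(\iota-\iota'))$ equals $1$ or $-1$ according as the next binary digit of $\iota$ is $0$ or $1$. By \eqref{eq:phase}, this digit is determined by the sign of
\[
\operatorname{Re}\big(\exp(-2\pi\im\,2^{-s}\iota')\,Z_s(n)\cdot\overline{Z_0(n)}\big).
\]
We apply this rule, for $s=1,\dots,D$, to every residue $n$, and discard results which do not correspond to an index of level $\ell$. This costs $O(MPD)$ operations and produces at most $P$ candidates. Each marked cube of level $\ell$ is among them with probability at least $\frac12$.

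\emph{Step 4: verification.} Perform $\lceil\log_2(m/\varrho)\rceil$ independent trials on each level $\ell<L$. There are fewer than $m$ marked cubes, so the probability that any of them is missed is at most $\varrho$. Finally, compute $\eta(v)$ and test all candidates exactly by Proposition~\ref{prop:sweep}, keeping those which belong to $\cM(v,m,L)$. Since $\log_2\#\T\le dL$, the total cost is as stated.
\end{proof}

\subsection{Total cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:coarsen} gives \eqref{eq:main} whenever the algorithm stops. It remains to bound the cost.

Since $N_*\ge\#\T_0$, the doubling sequence for $N$ contains a value $N_1$ with $N_*\le N_1<2N_*$. Consider the stage with $N=2^iN_1$, where $i\in\Z$, and set $\Lambda_i=\Lambda+\max\{i,0\}$. Then $K=O(\chi\Lambda)$, $m=O(\chi^2N)$, and both $L$ and $\log(4mK)$ are $O(\Lambda_i)$.

Each iteration adds at most $mL$ cubes to $I(\T^{(n)})$, whether or not $\mathrm{MARK}$ succeeds. All meshes in the stage therefore have at most $N+2^dKmL=O(\chi^3N\Lambda_i^2)$ elements. By Propositions~\ref{prop:sweep} and~\ref{prop:mark} and Lemma~\ref{lem:coarsen}, the stage, together with step (4) if it is reached, costs at most $\chi^4M_SN\Lambda_i^C$ operations.

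For $i\ge0$, Lemma~\ref{lem:stage} and a union bound over the $K$ calls of $\mathrm{MARK}$ show that the stage, if reached, is the last with probability at least $\frac34$. Stage $i\ge0$ is thus reached with probability at most $4^{-i}$. It follows that the algorithm stops with probability one, and that its expected cost is at most
\[
\chi^4M_SN_1\Big(\sum_{i<0}2^i\Lambda^C+\sum_{i\ge0}2^{-i}(\Lambda+i)^C\Big).
\]
Since $\Lambda\ge2$, this gives the stated bound after increasing $C$.
\end{proof}

\section{Comparison with the Upwind Scheme}\label{sec:upwind}

One might hope to obtain \eqref{eq:main} from the upwind DGFEM with a sufficiently good refinement strategy. We show that this is impossible, even for one channel without scattering.

\begin{theorem}\label{thm:upwind}
Let $d=2$, $p\ge0$, $A\ge1$ and $\varepsilon>0$. There is a problem satisfying \textup{(A1)--(A3)}, with $M=1$, $c=0$ and $e^{-1}\le\|u\|\le1$, such that the upwind DGFEM solution $u_h\in V(\T)$ satisfies
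\[
\|u-u_h\|\ge\tfrac12\|u\|
\]
on every admissible mesh with $\#\T\le A\,\cN(\varepsilon)$.
\end{theorem}

\begin{proof}
Take $\bmu=(1,1)$, $\bC=\bS=1$ and $f=0$. Let $k$ be a power of two, let $\T_0$ be the uniform mesh of $k^2$ squares, and let $W(t)$ be the $2$-periodic function equal to $1$ on $[0,1)$ and to $-1$ on $[1,2)$. For $g=W(k(x_1-x_2))$, the solution is
\[
u(\bx)=e^{-\min\{x_1,x_2\}}\,W(k(x_1-x_2)).
\]
Let $s$ be a power of two. On the uniform mesh of side $1/(sk)$, the squares cut by a discontinuity have total area $1/s$, and $u$ is $1$-Lipschitz on each of the others. The squared best approximation error is thus at most $1/s+2/s^2$. Hence $A\,\cN(\varepsilon)\le A'k^2$, where $A'$ depends on $A$ and $\varepsilon$ but not on $k$.

Let $\T$ be admissible with $\#\T\le A'k^2$. The upwind scheme reads
\[
\int_\kappa(\bmu\cdot\nabla u_h+u_h)\varphi\dd\bx+\int_{\partial_-\kappa}\lfloor u_h\rfloor\varphi\dd s=0\qquad\text{for all }\varphi\in\mathbb{P}_p(\kappa),\ \kappa\in\T.
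\]
Here $\partial_-\kappa$ is the inflow boundary of $\kappa$, and $\lfloor u_h\rfloor$ is the interior trace minus the upwind trace, the latter being $g$ on $\partial\Omega$. Taking $\varphi=u_h$ and summing gives
\[
\|u_h\|^2+\tfrac12J(u_h)^2+\tfrac12|u_h|_+^2=\tfrac12|g|_-^2=1.
\]
Taking $\varphi=\bmu\cdot\nabla u_h$ and using the inverse trace inequality gives, on an element of side $h_\kappa$,
\begin{equation}\label{eq:stream}
\|\bmu\cdot\nabla u_h\|_{L_2(\kappa)}\le\|u_h\|_{L_2(\kappa)}+Ch_\kappa^{-1/2}\|\lfloor u_h\rfloor\|_{L_2(\partial_-\kappa)}.
\end{equation}

Let $n\le k$ be a power of two. Divide $\Omega$ into dyadic blocks $Q$ of side $H=n/k$, each of which is a union of elements. Call a block \emph{good} if it contains at most $A'n^3$ elements. There are at most $k^2/n^3$ other blocks, and their total area is at most $1/n$.

Up to translation and scaling, the meshes on good blocks belong to a finite family depending only on $A'$ and $n$. Suppose that a piecewise polynomial $v$ on such a mesh has no interior jumps and satisfies $\bmu\cdot\nabla v=0$ on every element. Then $v$ is a polynomial in $x_1-x_2$ on each element. These polynomials coincide, because $x_1-x_2$ is not constant on any edge, and so $v=\Pi_Qv$ on $Q$. By equivalence of norms in finite dimensions and scaling,
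\[
\|u_h-\Pi_Qu_h\|_{L_2(Q)}^2\le C_1\sum_{\kappa\subseteq Q}\Big(H^2\|\bmu\cdot\nabla u_h\|_{L_2(\kappa)}^2+H\|\lfloor u_h\rfloor\|_{L_2(\partial_-\kappa)}^2\Big)
\]
for every good block. Here $C_1$, and $C_2$ below, depend only on $p$, $A'$ and $n$. The ratio $H/h_\kappa$ is likewise bounded on good blocks. Thus \eqref{eq:stream} and the energy identity yield
\begin{equation}\label{eq:flat}
\sum_{Q\text{ good}}\|u_h-\Pi_Qu_h\|_{L_2(Q)}^2\le C_2/k.
\end{equation}

On the other hand, $W(k(x_1-x_2))$ has a primitive in $x_1$ which is bounded by $1/k$. Integration by parts and inverse estimates give $|\int_Qu\varphi\dd\bx|\le Ck^{-1}\|\varphi\|_{L_2(Q)}$ for $\varphi\in\mathbb{P}_p(Q)$. Hence $\sum_Q\|\Pi_Qu\|^2\le C/n^2$. Using \eqref{eq:flat}, $|u|\le1$ and $\|u_h\|\le1$, we conclude that
\[
\Big|\int_\Omega uu_h\dd\bx\Big|\le n^{-1/2}+C/n+(C_2/k)^{1/2}.
\]
Choose first $n$ and then $k$ so large that the right-hand side is at most $\frac12e^{-2}\le\frac12\|u\|^2$. Then $\|u-u_h\|\,\|u\|\ge\int_\Omega(u-u_h)u\dd\bx\ge\frac12\|u\|^2$, as required.
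\end{proof}

\section{Conclusions}\label{sec:concl}

For multigroup discrete ordinates problems satisfying (A1)--(A3), we have shown that the solver error and the spatial discretisation error can be controlled together, on instance-optimal dyadic meshes and at quasi-linear expected cost. The upwind DGFEM cannot attain this mesh size in general. Its total error can nevertheless be bounded from both sides by means of a single exact sweep.

These are complexity results in exact arithmetic, and the algorithm has not been implemented. The powers of the logarithm have not been optimised and may be large. The representations in Section~\ref{sec:impl} involve cancellation, and their stability in floating-point arithmetic has not been analysed. Two mathematical questions also remain open. The first is whether the dependence of the cost on $\chi$ can be removed, for example by diffusion-synthetic acceleration. The second is whether angle and energy can be refined adaptively at quasi-linear cost. This would require a further idea, since the inequalities describing the shadow of an element are no longer affine when the direction is a variable.

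\end{document}
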